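# A Sharp Threshold for Saddle Trapping in Continuous-Time Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time adaptive gradient method couples a preconditioned gradient flow to a low-pass filter. Wang, McNamee, Nili Ahmadabadi, and Krstić certified global asymptotic stability of such systems, for all continuous gains and adaptation laws, when a radially unbounded cost has a single critical point. Gradient flow suggests that additional nondegenerate saddles should capture only a null set of initial states. We show that this extension is false and locate where it fails. For a $C^2$ cost, we form an explicit number $\Delta_\alpha$ from the spectrum at the saddle, the rate and dimension of the filter, and the Hölder exponent $\alpha\in[0,1)$ of the adaptation law, with the gain assumed Lipschitz when $\alpha>0$. If $\Delta_\alpha<0$, the states from which every solution converges to the saddle form a null set. If $\Delta_\alpha>0$ and the cost is quadratic near the saddle, some gain and law of the same regularity make the saddle attract an open set. The case $\Delta_\alpha=0$ is left open. The momentum-free AdaHessian flow is itself trapped on suitable planar $C^{2,\alpha}$ costs, for every $\alpha<1$. With Hessian power $1/2$, a quartic polynomial suffices.

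## I. Introduction

Adaptive gradient methods such as RMSProp [2] and AdaHessian [3] rescale the gradient by a running average of derivative information. Wang et al. [1] model them as a parameter subsystem in feedback with a low-pass filter, and give three Lyapunov constructions that certify global asymptotic stability (GAS). Their general theorem asks only for continuity of the positive definite gain and of the adaptation law, and it holds at every filter rate. Its restrictive hypothesis is that the cost has one critical point. The natural improvement would allow nondegenerate saddles and maxima and conclude *almost* GAS, meaning stability together with convergence from almost every initial state.

Saddle avoidance is usually proved with stable manifolds. This has been done for gradient descent and related methods [5], for Adam-type differential equations [6], and for predetermined sequences of update maps [8]. The treatment of AdaGrad in [7] starts from convergence of the preconditioner. These works concern particular first-order updates or sufficiently regular maps. They do not cover AdaHessian or the class in [1], and neither does the recent Lyapunov analysis of discrete RMSProp in [4]. Low regularity is known to change the measure of invariant sets, as in Bowen's horseshoe [9]. We know of no earlier trapping example for AdaHessian, and of no criterion involving the filter rate.

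**Main Contribution:** We find the boundary of the almost-global extension of [1]. For radially unbounded $C^2$ costs, a nondegenerate saddle has a null basin when the number $\Delta_\alpha$ in (5) is negative (Theorem 1). When $\Delta_\alpha>0$ and the cost is quadratic near the saddle, some adaptation law and an almost constant gain make the basin contain an open set (Theorem 2). In dimension three, this can happen at any prescribed filter rate. The AdaHessian flow of [1] is trapped on a planar cost that violates only the single-critical-point hypothesis (Theorem 3). With nonnegative filter states, a Lipschitz Hessian rules this out (Corollary 2).

Notation: We write $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, and $t_+=\max\{t,0\}$. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. Functions in $C^{2,\alpha}$ have locally $\alpha$-Hölder Hessians. The constant $C$ may change from line to line.

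## II. Motivating Example

Consider momentum-free AdaHessian with Hessian power $1/2$,

$$\dot\vartheta_i=-\frac{\partial_iJ}{1+|\varphi_i|^{1/4}},\qquad \dot\varphi_i=8\big((\partial_i^2J)^2-\varphi_i\big),\qquad i=1,2.\tag{1}$$

With $x=(\vartheta_1+\vartheta_2)/\sqrt2$ and $y=(\vartheta_1-\vartheta_2)/\sqrt2$, let

$$J=\tfrac12(x^2-y^2)+\tfrac13x^3y-4y^3.\tag{2}$$

The origin is a nondegenerate saddle, and the gain tends to the identity along any solution that approaches it. One might therefore expect the behavior of gradient flow.

For $x>0$, set $\xi=y/x^2$ and $\eta_i=\varphi_i/x^4$. For bounded $(\xi,\eta)$, we have $\dot x=-x+O(x^2)$ and

$$\begin{aligned}\dot\xi&=3\xi+\tfrac12\big(|\eta_1|^{1/4}-|\eta_2|^{1/4}\big)+O(x),\\ \dot\eta_{1,2}&=8(1\mp12\xi)^2-4\eta_{1,2}+O(x).\end{aligned}\tag{3}$$

Without the $O(x)$ terms, $(\xi,\eta_1,\eta_2)=(0,2,2)$ is an equilibrium. Its linearization has the eigenvalue $-4$ and a $2\times2$ block with trace $-1$ and determinant $12(2^{5/4}-1)>0$. It is therefore exponentially stable.

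Section VI-B derives (3) and concludes that an open set of solutions of (1) converges to the saddle. The filter acts as a feedback controller that holds the parameter near the stable direction.

## III. Problem Statement

We study the system of [1],

$$\dot\vartheta=-K(\varphi)\nabla J(\vartheta),\qquad \dot\varphi=\omega\big(q(\vartheta)-\varphi\big),\tag{4}$$

with state $z=(\vartheta,\varphi)\in\mathbb R^n\times\mathbb R^m$, $m\ge1$, and filter rate $\omega>0$.

**Assumption 1 (Regularity).** The cost $J$ is $C^2$ and radially unbounded. The maps $K$ and $q$ are continuous, and $K(\varphi)$ is symmetric positive definite for every $\varphi$.

**Assumption 2 (Nondegenerate Saddle).** At the point $\vartheta_s$, the gradient of $J$ vanishes and the Hessian is invertible and indefinite.

Since $J$ is nonincreasing along (4), every solution is bounded and forward complete. Solutions need not be unique. Following the convention of [1] that stability statements concern all solutions, we define the *basin* $\mathcal B$ as the set of states from which every solution converges to $(\vartheta_s,q(\vartheta_s))$.

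For $\alpha\in(0,1]$, the pair $(K,q)$ is *of class $\alpha$* if $K$ is Lipschitz near $q(\vartheta_s)$ and $q$ is $\alpha$-Hölder near $\vartheta_s$. Class $0$ means continuity alone, as in [1].

Let $K_s=K(q(\vartheta_s))$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $K_s\nabla^2J(\vartheta_s)$ are real and nonzero. Let $\lambda$ be the smallest positive one. For $\alpha\in[0,1)$, put $\sigma=\lambda/(1-\alpha)$ and

$$\Delta_\alpha=m(\omega-\alpha\sigma)_++\sum_j(\lambda_j-\sigma)_+-\sum_{\lambda_j<0}(\sigma-\lambda_j).\tag{5}$$

In particular,

$$\Delta_0=\nu-n\lambda,\qquad \nu:=m\omega+\sum_j\lambda_j.\tag{6}$$

To interpret $\sigma$, consider a solution at distance $e^{-\lambda t}$ from the saddle. A displacement of size $d$ changes the gain by at most order $d^\alpha$, and hence the velocity by order $d^\alpha e^{-\lambda t}$. This can offset the linear instability only when $d\lesssim e^{-\sigma t}$. Formula (5) compares contraction with expansion at that scale.

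Translate the equilibrium to the origin and substitute $\vartheta=P\hat\vartheta$, where $PP^T=K_s$ and $P^T\nabla^2J(\vartheta_s)P$ is diagonal. This preserves the form of (4) and the class of $(K,q)$. In proving Theorems 1 and 2, we may thus assume

$$\vartheta_s=0,\quad q(0)=0,\quad K(0)=I,\quad \nabla^2J(0)=\Lambda=\operatorname{diag}(\lambda_j).$$

## IV. Baseline Result: Avoidance Below the Threshold

The divergence of (4) is formally $-\operatorname{tr}(K\nabla^2J)-m\omega$, which contains no derivative of $K$ or $q$. Volume near the saddle therefore contracts at a rate close to $\nu$, however rough the adaptation is.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal B$ is a null set in each of the following cases:*

*(a) $(K,q)$ is of class $\alpha\in[0,1)$ and $\Delta_\alpha<0$;*

*(b) $(K,q)$ is of class $1$.*

Fix a closed set $\mathcal X$ that no solution leaves. It is the whole space except in Section VI-A. Let $\mathcal Z_\delta$ consist of the solutions in $\mathcal X$ with $|z(t)|\le\delta$ for all $t\ge0$, and let $Z_T=\{z(T):z\in\mathcal Z_\delta\}$. Each $Z_T$ is compact by the Arzelà–Ascoli theorem.

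**Lemma 1.** *Suppose there is $\nu'>\nu$ such that $\liminf_{T\to\infty}e^{\nu'T}\operatorname{vol}Z_T=0$ for all small $\delta$. Then $\mathcal B\cap\mathcal X$ is null.*

*Proof.* Mollify $K$ and $q$ to obtain $K_j$ and $q_j$. The resulting vector fields are $C^1$, with divergence $-\operatorname{tr}(K_j\nabla^2J)-m\omega$. Fix a small $\delta$ for which this is at least $-\nu'$ on $|z|<2\delta$ for all large $j$.

Let $S$ be a ball of initial states. The mollified solutions starting in $S$ remain in one compact set, on which the fields and their divergences are uniformly bounded. Let $\mu_j$ be the image of Lebesgue measure on $S$ under the $j$th solution map. These measures are supported in one compact set of paths, for the topology of locally uniform convergence. A subsequence converges weakly to a measure $\mu$. Its initial marginal is Lebesgue measure on $S$. Every path in its support is a limit of mollified solutions, and so solves (4).

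Take $t_0\in\mathbb N$ and an open set $G\supset Z_T$. The paths satisfying

$$|z(t)|<2\delta\ \text{ on }[t_0,t_0+T],\qquad z(t_0+T)\in G$$

form an open set. By Liouville's formula, its $\mu_j$-measure is at most $e^{Ct_0+\nu'T}\operatorname{vol}G$, and this bound passes to $\mu$. Shrink $G$ to $Z_T$ and use the hypothesis. The solutions whose shift by $t_0$ belongs to $\mathcal Z_\delta$ then form a $\mu$-null set.

Taking the union over $t_0$ shows that the solutions in $\mathcal X$ converging to the origin are $\mu$-null. The remaining solutions contain a countable union of compact sets of full $\mu$-measure. The initial values of that union have full measure in $S$, and none lies in $\mathcal B\cap\mathcal X$. ∎

**Lemma 2.** *Let $s,T\ge0$, $a\notin\{0,s\}$, and $w(t)=e^{-s\min\{t,T\}}$. If a bounded function $d$ on $[0,\infty)$ satisfies $|\dot d+ad|\le Fw$ for a constant $F$, then*

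$$|d|\le\Big(d_0+\frac F{|a|}+\frac F{|a-s|}\Big)w,\qquad d_0=\begin{cases}0,&a<0,\\ e^{sT}|d(T)|,&0<a<s,\\ |d(0)|,&a>s.\end{cases}$$

*Proof.* Use variation of constants. For $a<0$, integrate from infinity and use that $w$ is nonincreasing. For $0<a<s$, integrate from $T$. The forcing then contributes at most $Fw/(s-a)$ before $T$ and $Fw/a$ after $T$. For $a>s$, integrate from $0$ and use $w(t')\le e^{s(t-t')}w(t)$ for $t'\le t$. In each case the homogeneous term is at most $d_0w$. ∎

*Proof of Theorem 1.* Throughout, $\epsilon_\delta\to0$ as $\delta\to0$, and $C$ is independent of $\delta$ and $T$.

**Step 1: Decay.** On $\mathcal Z_\delta$, we have $|\dot\vartheta+\Lambda\vartheta|\le\epsilon_\delta|\vartheta|$. Split $\vartheta=(\vartheta_+,\vartheta_-)$ according to the signs of the eigenvalues. For small $\delta$, the function $W=|\vartheta_-|^2-|\vartheta_+|^2$ satisfies $\dot W\ge c|\vartheta|^2\ge cW$ with $c>0$. Since $W$ is bounded, it is never positive. Hence $\frac d{dt}|\vartheta_+|^2\le-2(\lambda-2\epsilon_\delta)|\vartheta_+|^2$. For any fixed $\lambda'\in(0,\lambda)$ and small $\delta$, this gives

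$$|\vartheta(t)|\le2\delta e^{-\lambda't}.\tag{7}$$

Thus $\operatorname{vol}Z_T\le Ce^{-n\lambda'T}$. By (6) and Lemma 1, this proves (a) for $\alpha=0$.

**Step 2: Differences of solutions.** Let $0<\alpha<1$. Choose $\sigma'<\sigma$, then $\rho<\alpha\sigma'$ and $\lambda'<\lambda$, each close to its upper bound, so that

$$\gamma:=\min\{\alpha\sigma'-\rho,\ \rho+\lambda'-\sigma'\}>0.$$

This is possible because $(1-\alpha)\sigma'<\lambda$. Assign to the coordinate $z_i$ the pair $(a_i,s_i)=(\lambda_i,\sigma')$ if it is a parameter, and $(a_i,s_i)=(\omega,\rho)$ if it is a filter state. We may arrange that $a_i\ne s_i$. Call $i$ *slow* if $0<a_i<s_i$. By continuity in (5), we may also arrange that

$$\Delta':=\sum_{i\text{ not slow}}(a_i-s_i)<0.$$

The difference $d=(d_\vartheta,d_\varphi)$ of two solutions in $\mathcal Z_\delta$ satisfies $\dot d_i=-a_id_i+f_i$. By (7) and the regularity of $J$, $K$, and $q$,

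$$|f_\vartheta|\le\epsilon_\delta|d_\vartheta|+Ce^{-\lambda't}|d_\varphi|,\qquad |f_\varphi|\le C|d_\vartheta|^\alpha.$$

Call the two solutions *$T$-close* if $|d_i(T)|\le e^{-s_iT}$ for every slow $i$. Write $\bar t=\min\{t,T\}$, and define the finite numbers

$$X=\sup_te^{\sigma'\bar t}|d_\vartheta(t)|,\qquad Y=\sup_te^{\rho\bar t}|d_\varphi(t)|.$$

Then

$$|f_\vartheta|\le\big(\epsilon_\delta X+CYe^{-\gamma\bar t}\big)e^{-\sigma'\bar t},\qquad |f_\varphi|\le CX^\alpha e^{-\gamma\bar t}e^{-\rho\bar t}.\tag{8}$$

For a $T$-close pair, Lemma 2 yields $X\le C(1+\epsilon_\delta X+Y)$ and $Y\le C(1+X^\alpha)$. Since $\alpha<1$, for small $\delta$ we obtain

$$X+Y\le C.\tag{9}$$

**Step 3: Counting.** Let $\mathcal N(T)$ be the least number of families of pairwise $T$-close solutions needed to cover $\mathcal Z_\delta$. It is finite, and (9) gives

$$\operatorname{vol}Z_T\le C\,\mathcal N(T)\,e^{-T\sum_is_i}.\tag{10}$$

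Fix $\ell>0$ with $(n+m)\ln3\le\ell|\Delta'|/2$. For a $T$-close pair and slow $i$, (8) and (9) imply

$$|d_i(T+\ell)|\le\big(e^{-a_i\ell}+C\ell(\epsilon_\delta+e^{-\gamma T})\big)e^{-s_iT}\le2e^{-a_i\ell}e^{-s_iT},$$

provided $\delta$ is small and $T$ is at least some $T_0$. Within one family, the values of $z_i(T+\ell)$ are therefore covered by at most $3e^{(s_i-a_i)\ell}$ intervals of length $e^{-s_i(T+\ell)}$. Hence

$$\mathcal N(T+\ell)\le3^{n+m}\exp\Big(\ell\sum_{i\text{ slow}}(s_i-a_i)\Big)\mathcal N(T).$$

Since $\sum_ia_i=\nu$, we have $\sum_{i\text{ slow}}(s_i-a_i)-\sum_is_i=\Delta'-\nu$. So (10) gives $\operatorname{vol}Z_T=O(e^{-(\nu+|\Delta'|/2)T})$ along $T=T_0+j\ell$. Lemma 1 with $\nu'=\nu+|\Delta'|/4$ proves (a).

**Step 4: The Lipschitz case.** Take $z,\tilde z\in\mathcal Z_\delta$ with the same $\varphi(0)$ and $\vartheta_+(0)$, and now put $X=\sup_t|d_\vartheta(t)|$. The filter equation gives

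$$\sup_t\|K(\varphi(t))-K(\tilde\varphi(t))\|\le CX.\tag{11}$$

Thus $|f_\vartheta|\le(\epsilon_\delta+C\delta)X$. Lemma 2 with $s=0$ gives $X\le C(\epsilon_\delta+\delta)X$, so $X=0$ for small $\delta$. The compact set $Z_0$ therefore has at most one point above each $(\vartheta_+,\varphi)$, and it is null by Fubini's theorem. Since $Z_T\subset Z_0$, Lemma 1 applies. ∎

Step 4 is Perron's classical stable-manifold argument, included for comparison. Measures on paths are a standard tool for nonsmooth vector fields [10], and the counting in Step 3 resembles the proof of Ruelle's inequality [11].

**Corollary 1.** *Let Assumption 1 hold, with unique solutions from almost every state. Suppose all critical points of $J$ are nondegenerate, exactly one of them, $\vartheta^*$, is a local minimizer, and (a) or (b) holds at each saddle. Then $(\vartheta^*,q(\vartheta^*))$ is almost GAS.*

*Proof.* Along each solution, $\dot J\le-c|\nabla J|^2$ for some $c>0$, so $\nabla J\to0$ by Barbalat's lemma. Critical points are isolated, so $\vartheta$ converges to one of them and $\varphi$ converges to the corresponding value of $q$. Since $J$ is nonincreasing and $\nabla J$ is locally Lipschitz, $\vartheta$ converges to a local maximizer only if it starts there. The countably many saddles have null basins by Theorem 1. For stability, monotonicity of $J$ keeps $\vartheta$ near $\vartheta^*$, and the filter then keeps $\varphi$ near $q(\vartheta^*)$. ∎

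## V. Trapping Constructions Above the Threshold

The next result shows that (5) is the exact threshold, apart from the case of equality.

**Theorem 2.** *Let $J$ be a cost as in Assumptions 1 and 2 that is quadratic near $\vartheta_s$. Fix $m\ge1$, $\omega>0$, $K_s\succ0$, and $\alpha\in[0,1)$ with $\Delta_\alpha>0$. For every $\beta\in(0,1)$, there is a continuous pair $(K,q)$ of class $\alpha$ such that*

$$K(q(\vartheta_s))=K_s,\qquad(1-\beta)K_s\preceq K(\varphi)\preceq(1+\beta)K_s\ \text{ for all }\varphi,$$

*and $\mathcal B$ has nonempty interior. The gain $K$ can be taken globally Lipschitz.*

### A. Three Tools

The first tool is a Lyapunov function in rescaled coordinates.

**Lemma 3.** *Let $L$ be continuous and periodic, with $d\zeta/d\tau=L(\tau)\zeta$ exponentially stable. Suppose that $C^1$ functions $\zeta(t)$, $\tau(t)$, and $r(t)>0$ satisfy*

$$\dot\zeta=L(\tau)\zeta+O(|\zeta|^2+r),\qquad\dot\tau=1+O(r),\qquad\dot r\le-cr\tag{12}$$

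*whenever $|\zeta|,r\le c_0$, where $c,c_0>0$. There are a periodic positive definite form $V=\zeta^TP(\tau)\zeta$ and numbers $V_0,r_0>0$, depending only on $L$ and these constants, such that the inequalities $V<V_0$, $r<r_0$ persist once they hold. From then on, $\zeta$ is bounded and $r$ decays exponentially.*

*Proof.* With $\Phi$ the transition matrix of $L$, take $P(\tau)=\int_\tau^\infty\Phi(s,\tau)^T\Phi(s,\tau)\,ds$. Then $P'+L^TP+PL=-I$, so

$$\dot V\le-|\zeta|^2+C(|\zeta|^3+r).$$

Choose $V_0$ so that $V\le V_0$ implies $|\zeta|<\min\{c_0,1/(2C)\}$. Then choose $r_0<c_0$ so that $\dot V<0$ whenever $V=V_0$ and $r\le r_0$. ∎

**Lemma 4.** *Let $a>0$, and let $F(x,y)$ vanish for $x\le0$. For $0<x\le1$, suppose that $|F|\le Cx^a$ and that $F$ has local Lipschitz constant at most $C/x$. Then $F$ is Hölder with exponent $a/(1+a)$ on $\{x\le1\}$.*

*Proof.* Since $F$ is bounded, it suffices to take two points at distance $\ell\in(0,1]$, with first coordinates $x\le x'$. If $x\ge\ell^{1/(1+a)}$, the values differ by at most $C\ell/x\le C\ell^{a/(1+a)}$. Otherwise $x'\le2\ell^{1/(1+a)}$, and both values are $O(\ell^{a/(1+a)})$. ∎

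**Lemma 5.** *Let $D$ be a real $d\times d$ matrix with negative trace, and fix a connected graph on $\{1,\dots,d\}$. There is a smooth periodic $G(\tau)$ such that $d\zeta/d\tau=(D+G(\tau))\zeta$ is exponentially stable. In each period, $G$ consists of finitely many pulses $g(\tau)E_{ij}$ with disjoint compact supports, where each $\{i,j\}$ is an edge.*

*Proof.* The matrices $I+tE_{ij}$, $i\ne j$, generate $SL_d(\mathbb R)$. For distinct $i,j,k$, the commutator of $I+tE_{ij}$ and $I+E_{jk}$ is $I+tE_{ik}$, so those indexed by edges suffice. Write $e^{\operatorname{tr}D/d}e^{-D}$ as a product of these. Let $G=0$ for one time unit, and then apply a short pulse of integral $tE_{ij}$ for each factor in turn. As the total duration of the pulses tends to zero, the monodromy matrix tends to $e^{\operatorname{tr}D/d}I$, which is a contraction. ∎

The trace condition is familiar from Meerkov's vibrational control [12], and stabilization by time-varying gains is the subject of Brockett's problem [13]. Blow-up coordinates near saddles are used for avoidance in [14]. Here the autonomous system (4) will generate the periodic signal itself, using the logarithm of a decaying state as a clock.

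### B. Reduction

We begin the proof of Theorem 2. Since $\Delta_\alpha$ is continuous in $\alpha$, we may increase $\alpha$ slightly and assume $\alpha>0$ and $\alpha\sigma\ne\omega$. Put

$$a=\frac\alpha{1-\alpha},\qquad b=a\lambda=\alpha\sigma.$$

Write $\vartheta=(x,y,w)$. The scalar $x$ has eigenvalue $\lambda$. The vector $y$ collects the coordinates whose eigenvalues are negative or exceed $\sigma$, and $\Lambda_y$ is the corresponding block of $\Lambda$. The vector $w$ collects the rest. The diagonal matrix $M=\sigma I-\Lambda_y$ is invertible, and

$$\Delta_\alpha=m(\omega-b)_+-\operatorname{tr}M.\tag{13}$$

We take $q$ independent of $w$, with $q=0$ for $x\le0$, and

$$K(\varphi)=\begin{pmatrix}1&u(\varphi)^T&0\\u(\varphi)&I&0\\0&0&I\end{pmatrix}.$$

Below, $u$ is specified on a convex set, where it has bounded derivative and tends to $0$ as $\varphi\to0$. Extend it to a Lipschitz map on $\mathbb R^m$ and project its values onto $|u|\le\beta$. This preserves the formula for small $\varphi$ and gives the required bounds on $K$.

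Near the saddle, $w$ decays independently of the other states. For $x>0$ and $\psi=y/x$,

$$\frac{\dot x}x=-\lambda-u^T\Lambda_y\psi,\qquad\dot\psi=(\lambda I-\Lambda_y)\psi-(\lambda I-\psi\psi^T\Lambda_y)u.\tag{14}$$

It remains to choose $u$ and $q$.

### C. Construction for a Fast Filter

Suppose $\omega>b$. By (13), $D=\operatorname{diag}(M,(b-\omega)I_m)$ has negative trace. Apply Lemma 5 to the complete bipartite graph between its two blocks. It gives smooth periodic matrices $B$ and $\Gamma$ for which

$$L(\tau)=\begin{pmatrix}M&B(\tau)\\\Gamma(\tau)&(b-\omega)I\end{pmatrix}$$

is exponentially stable. Let $B_j$ be the columns of $B$. On the cone $0<|\varphi|\le2\varphi_1$, define

$$-\lambda u(\varphi)=\int_0^{\varphi_1}B_1\Big(-\frac{\ln s}b\Big)ds+\sum_{j\ge2}B_j\Big(-\frac{\ln\varphi_1}b\Big)\varphi_j.$$

Its derivative is bounded there. Introduce $\tau=-(\ln x)/\lambda$, $\xi=\psi/x^a$, and $\eta=\varphi/x^a$. Since $x^a=e^{-b\tau}$,

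$$-\frac{\lambda u}{x^a}=U(\tau,\eta):=\int_0^{\eta_1}B_1\Big(\tau-\frac{\ln s}b\Big)ds+\sum_{j\ge2}B_j\Big(\tau-\frac{\ln\eta_1}b\Big)\eta_j.$$

The function $U$ is periodic in $\tau$ and smooth near $\bar\eta=(1,0,\dots,0)$, with $\partial_\eta U(\tau,\bar\eta)=B(\tau)$. Because $M$ is real, diagonal, and invertible, the equation $\bar\xi'=M\bar\xi+U(\tau,\bar\eta)$ has a periodic solution.

For $x>0$, set $q=x^aQ(\tau,\xi)$. Here $Q$ is smooth, periodic in $\tau$, compactly supported in $\xi$, and satisfies

$$\omega Q=(\omega-b)\bar\eta+\Gamma(\tau)\big(\xi-\bar\xi(\tau)\big)\qquad\text{for }|\xi-\bar\xi(\tau)|\le1.$$

For $x\le1$, we have $|q|\le Cx^a$ and $\|Dq\|\le C/x$. So $q$ is $\alpha$-Hölder near the saddle by Lemma 4.

For bounded $\xi$ and $\eta$ near $\bar\eta$, (14) and the filter equation give

$$\dot\xi=M\xi+U(\tau,\eta)+O(x^{2a}),\qquad\dot\eta=(b-\omega)\eta+\omega Q(\tau,\xi)+O(x^{2a}),$$

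and $\dot\tau=1+O(x^{2a})$. Thus (12) holds with $\zeta=(\xi-\bar\xi(\tau),\eta-\bar\eta)$ and $r=x^a$.

Consider the nonempty open set on which $x>0$, $V<V_0$, and $r$ and $|w|$ are small. Solutions starting there keep $x>0$, because $\dot x/x$ is bounded. By Lemma 3, they remain where $J$ is quadratic and converge to the origin.

### D. Construction for a Slow Filter

Suppose $\omega<b$. Now $\operatorname{tr}M<0$ by (13), and the contraction must come from the parameters. We build an invariant curve and use $q$ to make it attracting.

Choose a basis of the $y$-space whose vectors all have first entry $1$. Apply Lemma 5 to $M$ in this basis, with the complete graph. Each pulse has the form $-vc^T$, where $v$ is a basis vector and $c^Tv=0$. Interpolating $v$ between pulses, while $c=0$, gives smooth periodic $v(\tau)$ and $c(\tau)$ such that

$$v_1\equiv1,\qquad c^Tv\equiv0,\qquad L=M-vc^T\text{ is exponentially stable}.$$

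Only the filter state $\phi=\varphi_1$ is used. We set $q_j=0$ for $j\ge2$, so the other filter states decay. For $\phi>0$, let

$$\tau(\phi)=-\frac{\ln\phi}\omega,\qquad\Psi(\phi)=\int_0^\phi v(\tau(s))\,ds.$$

Then $\Psi_1(\phi)=\phi$, $\Psi'$ is bounded, and $|\Psi''|\le C/\phi$. For small $\phi>0$, define

$$u(\phi)=(\lambda I-\Psi\Psi^T\Lambda_y)^{-1}\big((\lambda I-\Lambda_y)\Psi+\omega\phi\Psi'\big).$$

This function is $O(\phi)$ and has bounded derivative. By (14), the error $\tilde\psi=\psi-\Psi(\phi)$ satisfies exactly

$$\dot{\tilde\psi}=(\lambda I-\Lambda_y)\tilde\psi+(\psi\psi^T-\Psi\Psi^T)\Lambda_yu-\omega q_1\,v(\tau(\phi)).\tag{15}$$

The law $q$ cannot depend on $\phi$, so it uses $\psi_1$ in its place. Fix $R>2\max|v|+\max|c|/\omega$. On the convex set $0<|\psi|\le R\psi_1\le R$, put

$$g(\psi)=\omega^{-1}c(\tau(\psi_1))^T\big(\psi-\Psi(\psi_1)\big).$$

Its gradient is bounded, so it has a compactly supported Lipschitz extension. For $x>0$, let $q_1$ be $g(y/x)$ clipped to $[-Rx^a,Rx^a]$. Lemma 4 again shows that $q$ is $\alpha$-Hölder near the saddle.

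Set $\zeta=\tilde\psi/x^a$, $\tau=\tau(\phi)$, and $r=\phi+x^a/\phi$. Suppose $|\zeta|\le1$ and $r$ is small. Then $|\tilde\psi|\le r\phi$, so $\psi$ lies in the set where $g$ was specified. Since $\psi_1=\phi+\tilde\psi_1$, Taylor's formula gives

$$\psi-\Psi(\psi_1)=\tilde\psi-v(\tau)\tilde\psi_1+O(|\tilde\psi|^2/\phi),\qquad c(\tau(\psi_1))=c(\tau)+O(|\tilde\psi|/\phi).$$

Using $c^Tv=0$, we obtain $\omega g=x^a(c(\tau)^T\zeta+O(r))$. The clipping is therefore inactive, and (14), (15), and the filter equation give

$$\dot\zeta=L(\tau)\zeta+O(r),\qquad\dot\phi/\phi=-\omega+O(r),\qquad\dot x/x=-\lambda+O(r).$$

Because $b>\omega$, both terms of $r$ decay exponentially, and (12) holds. The states $x$ and $\phi$ stay positive, and $x^a\le r^2$. As before, Lemma 3 gives a nonempty open set of states from which every solution converges to the origin. This completes the proof of Theorem 2. ∎

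In both constructions, $K(\varphi(t))\to K_s$ exponentially. Fast convergence of the gain to a positive definite limit therefore does not imply saddle avoidance.

## VI. Adaptive Gradient System Examples

### A. RMSProp

RMSProp and the AdaHessian flow of [1] both have

$$K(\varphi)=\operatorname{diag}\Big(\frac k{\varepsilon+\sqrt{|\varphi_i|}}\Big),\qquad q_i=h_i^2,$$

where $k,\varepsilon>0$, with $h_i=\partial_iJ$ and $h_i=\partial_i^2J$, respectively. The gain is not Lipschitz at $\varphi_i=0$, but the square in $q$ compensates.

**Corollary 2.** *Let $J\in C^2$ be radially unbounded, with only nondegenerate critical points and exactly one local minimizer. On $\mathcal X=\{\varphi\ge0\}$, the RMSProp flow is almost GAS. The same holds for the AdaHessian flow above if $J\in C^{2,1}$.*

*Proof.* In both cases $h_i$ is locally Lipschitz, and

$$\sqrt{\varphi_i(t)}=\Big(e^{-\omega t}\varphi_i(0)+\int_0^t\omega e^{-\omega(t-s)}h_i(\vartheta(s))^2ds\Big)^{1/2}.$$

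For two solutions with the same $\varphi(0)\ge0$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\varphi_i(t)}-\sqrt{\tilde\varphi_i(t)}\big|\le C\sup_{s\le t}|\vartheta(s)-\tilde\vartheta(s)|.$$

This yields uniqueness by Gronwall's inequality, and it also yields (11). Step 4 and the proof of Corollary 1 now apply on $\mathcal X$. ∎

For RMSProp, this conclusion is of the same kind as those in [6].

### B. AdaHessian

AdaHessian has a Hessian-power parameter [3], which we denote by $p\in(0,1]$. With exact Hessian diagonals and no momentum, its flow is

$$\dot\vartheta_i=-\frac{k\,\partial_iJ}{\varepsilon+|\varphi_i|^{p/2}},\qquad\dot\varphi_i=\omega\big((\partial_i^2J)^2-\varphi_i\big).\tag{16}$$

The system treated in [1] and in Corollary 2 has $p=1$. In the next result the optimizer is given, and only the cost is chosen.

**Theorem 3.** *Fix $k,\varepsilon,\omega>0$ and a rational $p\in(0,1]$. There is a radially unbounded cost on $\mathbb R^2$ with exactly three critical points, all nondegenerate: a minimizer, a saddle, and a maximizer. Under (16), the basin of the saddle contains an open set that meets $\{\varphi=0\}$. If $p=1$, the cost can be taken in $C^{2,\alpha}$ for any prescribed $\alpha<1$. If $p<1$, it can be taken $C^\infty$, and polynomial near the saddle.*

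*Proof.* **Step 1: The local cost.** Choose integers $N\ge2$ and $s\ge1$ with $ps=N-1$. If $p=1$, also require $1-1/N\ge\alpha$. Choose $h>0$ so small that $\lambda=kh/\varepsilon$ satisfies

$$(N+1+2s)\lambda<\omega.\tag{17}$$

Put $c=2(N+1)\varepsilon/p$. Let $\xi_0=0$ if $p<1$, and $\xi_0=1/(hN(N+1))$ if $p=1$. In the coordinates $x,y$ of Section II, define

$$J=\frac h2(x^2-y^2)+\frac{x^{s+1}y}{s+1}+R,\qquad R=x^{s+2N}f(y/x^N),\tag{18}$$

where $f(\xi)=-\frac c3(\xi-\xi_0)^3$ near $\xi_0$.

If $p<1$, use this formula for all $\xi$. Since $s\ge N$, the term $R=-\frac c3x^{s-N}y^3$ is then a polynomial.

If $p=1$, take $f$ smooth and compactly supported, and set $R=0$ for $x\le0$. For $0<x\le1$, the derivatives of $R$ of order $j$ are $O(x^{3N-1-jN})$, uniformly in $y$. Hence $R$ is $C^2$, and it is smooth away from the origin. Lemma 4 with $a=N-1$, applied to its second derivatives, gives $R\in C^{2,1-1/N}$.

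**Step 2: Rescaling.** For $x>0$, let $\tilde\xi=y/x^N-\xi_0$ and $\eta_i=\varphi_i/x^{2s}$. For small $\tilde\xi$, differentiation of (18) gives

$$\begin{aligned}&J_x=hx(1+O(x)),\qquad J_y=-hx^N\big(\tilde\xi-N\xi_0+O(x)\big),\\&\partial_{1,2}^2J=\tfrac12(J_{xx}+J_{yy})\pm J_{xy}=x^s\big(-c\tilde\xi\pm1+O(x)\big),\end{aligned}$$

where the upper sign refers to $\partial_1^2J$ and the lower sign to $\partial_2^2J$. The diagonal gains are $K_i=k/(\varepsilon+x^{N-1}|\eta_i|^{p/2})$. With $K_\pm=(K_1\pm K_2)/2$, we have

$$\dot x=-K_+J_x-K_-J_y,\qquad\dot y=-K_-J_x-K_+J_y.$$

Put $\mu=\omega-2s\lambda>0$. For bounded $\eta$, substitution gives $\dot x=-\lambda x(1+O(x))$ and

$$\begin{aligned}\dot{\tilde\xi}&=(N+1)\lambda\tilde\xi+\frac\lambda{2\varepsilon}\big(|\eta_1|^{p/2}-|\eta_2|^{p/2}\big)+O(x),\\\dot\eta_{1,2}&=\omega(1\mp c\tilde\xi)^2-\mu\eta_{1,2}+O(x).\end{aligned}\tag{19}$$

The *limit system*, obtained by deleting the $O(x)$ terms, has the equilibrium $(0,\eta_*,\eta_*)$ with $\eta_*=\omega/\mu>1$. In its linearization, the deviation of $\eta_1+\eta_2$ decays at rate $\mu$. The pair $(\tilde\xi,\eta_1-\eta_2)$ has the matrix

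$$\begin{pmatrix}(N+1)\lambda&\dfrac{\lambda p}{4\varepsilon}\eta_*^{p/2-1}\\-4\omega c&-\mu\end{pmatrix}.$$

Its trace is negative by (17), and its determinant is $(N+1)\lambda\mu(2\eta_*^{p/2}-1)>0$. Apply Lemma 3 with $\zeta=(\tilde\xi,\eta_1-\eta_*,\eta_2-\eta_*)$, $\tau=t$, and $r=x$. Every solution that enters $\{V<V_0,\ 0<x<r_0\}$ converges to the saddle.

**Step 3: Zero filter initialization.** From $(0,0,0)$, the limit system has the solution

$$\tilde\xi=0,\qquad\eta_1=\eta_2=\eta_*(1-e^{-\mu t}).$$

This solution is unique. Indeed, every solution from that point has $\eta_i\ge\omega t/2$ for small $t$. There the field has Lipschitz constant $O(t^{p/2-1})$, which is integrable, so Gronwall's inequality applies. Afterwards the field is smooth near the solution.

At some time $t_1$, this solution satisfies $V<V_0$. By uniqueness and the Arzelà–Ascoli theorem, solutions of (19) converge to it uniformly on $[0,t_1]$ as $(x,\tilde\xi,\eta)(0)\to0$ with $x(0)>0$. The basin therefore contains all states with $x>0$ and $(x,\tilde\xi,\eta)$ sufficiently small. This set is open and meets $\{\varphi=0\}$.

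**Step 4: The global cost.** The critical points of $J_0=(x^2+y^2-1)^2+y/2$ satisfy $x=0$ and $4y^3-4y+\frac12=0$. They are a nondegenerate minimizer, maximizer, and saddle.

Let $J_1$ be (18), with $R$ omitted if $p=1$. By the Morse lemma, there is a smooth local diffeomorphism $\Phi$ taking $0$ to the saddle of $J_0$, with $J_0\circ\Phi=J_1+\text{const}$ near $0$. Cutting off the nonlinear part of $\Phi$ outside a sufficiently small ball makes it a diffeomorphism of $\mathbb R^2$. For $p<1$, the cost $J_0\circ\Phi$ has all the required properties.

For $p=1$, add $\chi(\vartheta/\delta)R$, where $\chi$ is smooth, supported in the unit ball, and equal to one near $0$. By the bounds in Step 1, this term has Hessian $O(\delta)$, and its gradient vanishes at $0$. For small $\delta$, the resulting cost satisfies $|\nabla J|\ge h|\vartheta|/2$ on $|\vartheta|\le\delta$. No critical point is added. ∎

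The example (1)–(2) is the case $k=\varepsilon=h=1$, $N=s=2$, and $\omega=8$ of Steps 1–3. For $p=1$, Theorem 3 shows that the Lipschitz exponent in Corollary 2 cannot be lowered. Ordinary gradient flow is almost GAS on all the costs of Theorem 3, by Corollary 1 with $K=I$ and $q=0$.

### C. An Example Where Slow Adaptation Does Not Help

In the plane, with eigenvalues $\lambda$ and $-\lambda_u$, the number $\Delta_\alpha$ changes sign at

$$\omega^*=\frac{\alpha\lambda}{1-\alpha}+\frac1m\Big(\lambda_u+\frac\lambda{1-\alpha}\Big).$$

In particular, $m\omega<\lambda+\lambda_u$ makes the basin null for all continuous $K$ and $q$.

This protection can disappear in dimension three. Take eigenvalues $(1,\ell,-1)$ with $\ell>1+2/(1-\alpha)$. Then

$$\Delta_\alpha\ge\ell-1-\frac2{1-\alpha}>0\qquad\text{for every }\omega>0.$$

If the cost is quadratic near this saddle, Theorem 2 gives, at each filter rate, a pair of class $\alpha$ with a single filter state that traps an open set.

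## VII. Conclusion

The GAS theorem of [1] does not extend to an almost-global theorem when nondegenerate saddles are allowed, even for its AdaHessian example. For the general interconnection, the sign of $\Delta_\alpha$ separates a null basin for every pair of class $\alpha$ from trapping by some such pair at a locally quadratic saddle. For the AdaHessian flow of [1] with nonnegative filter states, a Lipschitz Hessian gives almost GAS on the costs of Corollary 2, and no smaller Hölder exponent does. The equality case $\Delta_\alpha=0$, momentum, and discrete or stochastic updates are not treated here.

## References

[1] Q. Wang, P. McNamee, Z. Nili Ahmadabadi, and M. Krstić, "Lyapunov constructions for system interconnections arising from adaptation in some optimization methods," arXiv:2608.16851, 2026.

[2] T. Tieleman and G. Hinton, "Lecture 6.5: RMSProp," *Neural Networks for Machine Learning*, Coursera, 2012.

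[3] Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, and M. W. Mahoney, "AdaHessian: An adaptive second order optimizer for machine learning," in *Proc. AAAI*, 2021.

[4] N. Dimitrieski, M. C. Honecker, C. Scherer, and C. Ebenbauer, "Global stability and step size robustness of RMSProp," arXiv:2603.15823, 2026.

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[6] A. Belotto da Silva and M. Gazeau, "A general system of differential equations to model first-order adaptive algorithms," *J. Mach. Learn. Res.*, vol. 21, 2020.

[7] K. Antonakopoulos, P. Mertikopoulos, G. Piliouras, and X. Wang, "AdaGrad avoids saddle points," in *Proc. ICML*, PMLR 162, pp. 731–771, 2022.

[8] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

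[9] R. Bowen, "A horseshoe with positive measure," *Invent. Math.*, vol. 29, 1975.

[10] L. Ambrosio, "Transport equation and Cauchy problem for BV vector fields," *Invent. Math.*, vol. 158, 2004.

[11] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, 1978.

[12] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[13] R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[14] E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg, "Avoidance of non-strict saddle points by blow-up," arXiv:2511.23268, 2025.
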